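# Locating a volatility threshold under uncertain volatility: an anomalous minimax rate and its collapse at a critical band width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous martingale is observed at $n$ equidistant times in $[0,1]$. Its variance rate is the product of a step function, which jumps by a known factor $q>1$ at an unknown level $\rho$, and an unknown adapted process with values in $[1,\kappa]$. For $\kappa=1$ this is oscillating Brownian motion, for which Brutsche and Rohde located $\rho$ with an error of order $1/n$. On the event that the local time at $\rho$ is bounded away from zero, we find the exponent of the minimax rate for every $\kappa>1$ other than one critical value $\kappa_c(q)\in(1,\sqrt q\,]$. For $\kappa<\kappa_c$ the rate is exactly $n^{-1/2-1/(2\lambda)}$, where $\lambda=\lambda(\kappa)>1$ is the anomalous exponent of Barenblatt's equation of elasto-plastic filtration. For $\kappa_c<\kappa<q$ the rate is $n^{-1/2}$ up to a power of $\log n$, so the exponent jumps at $\kappa_c$. For $\kappa\ge q$ no consistent estimator exists.

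## 1. Introduction

Fix $q>1$ and $\kappa\ge1$, and consider a process

$$dX_t=\sqrt{v_t}\,\sigma_\rho(X_t)\,dW_t,\qquad \sigma_\rho(x)^2=\begin{cases}1,&x<\rho,\\ q,&x\ge\rho.\end{cases}\tag{1.1}$$

Here $W$ is a Brownian motion in some filtration, and $v$ is any progressively measurable process with values in $[1,\kappa]$. We call such a process, started from a deterministic point, *$(\rho,\kappa)$-admissible*. Any two distinct volatility levels reduce to (1.1) by scaling and reflection. The aim is to estimate $\rho$ from $X_{k/n}$, $k=0,\dots,n$, with $q$ known and $v$ unobserved.

For $\kappa=1$, $X$ is the oscillating Brownian motion of Keilson and Wellner (1978). Lejay and Pigato (2018) estimate its two volatilities when $\rho$ is known. Brutsche and Rohde (2025) show that the maximum likelihood estimator of $\rho$ is $n$-consistent and has a Poisson-type limit. Since the path moves by $n^{-1/2}$ between observations, the threshold is resolved far below the size of one step. Their proof rests on a discontinuity of the explicit transition density. This raises the question whether the fine resolution belongs to the jump of the volatility or to the exact parametric model.

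We answer this question in the model (1.1), where the remaining volatility is only known to lie in a band, as in Avellaneda, Levy and Parás (1995) and Lyons (1995). Thresholds in the drift of ergodic diffusions are treated by Kutoyants (2012), and changes of the volatility in time by Bibinger, Jirak and Vetter (2017) and Brutsche and Riepl (2026). We know of no earlier rate result for (1.1) with $\kappa>1$.

Let $\mathcal P_\rho(\kappa)$ be the set of laws of $(\rho,\kappa)$-admissible processes on $[0,1]$ with $X_0=x_0$, and let $L^y_t$ denote the local time of $X$. A level that the path does not visit cannot be located, so we use the risk

$$\mathcal R_\kappa(\hat\rho_n;r,\ell)=\sup_{\rho\in\mathbb R}\ \sup_{\mathbb P\in\mathcal P_\rho(\kappa)}\mathbb P\big(|\hat\rho_n-\rho|\ge r,\ L_1^\rho\ge\ell\big).$$

Estimators $\hat\rho_n$ *attain* $r_n$ if $\lim_{K\to\infty}\limsup_n\mathcal R_\kappa(\hat\rho_n;Kr_n,\ell)=0$ for every $\ell>0$. In that case $r_n$ is an *upper rate*. It is a *lower rate* if $\liminf_n\inf_{\hat\rho_n}\mathcal R_\kappa(\hat\rho_n;cr_n,\ell)\ge1/4$ for some $c,\ell>0$.

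The rate involves an eigenvalue. For $\lambda\ge1$, choose $a(\lambda),b(\lambda)>0$ such that $\lambda+3/2$ is the lowest Dirichlet eigenvalue of $-d^2/d\xi^2+\xi^2/4$ both on $(-a,a)$ and on $(b,\infty)$. The eigenfunction $(\xi^2-1)e^{-\xi^2/4}$ shows that $a(1)=b(1)=1$. By domain monotonicity, $b/a$ increases continuously and strictly to infinity. Hence

$$b(\lambda)=\sqrt\kappa\,a(\lambda)\tag{1.2}$$

defines an increasing homeomorphism $\kappa\mapsto\lambda(\kappa)$ of $[1,\infty)$. Put

$$r_n(\kappa)=n^{-\frac12-\frac1{2\lambda(\kappa)}}.$$

**Theorem 1.1.** *For every $q>1$ there is $\kappa_c=\kappa_c(q)\in(1,\sqrt q\,]$, with $\kappa_c(q)\to\infty$ as $q\to\infty$, such that the following holds.*

*(a) If $1<\kappa<\kappa_c$, then $r_n(\kappa)$ is both an upper and a lower rate. For each $\bar\kappa\in[1,\kappa_c)$, one sequence of estimators attains $r_n(\kappa)$ for all $\kappa\in[1,\bar\kappa]$.*

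*(b) If $\kappa_c<\kappa<q$, then $n^{-1/2}$ is an upper rate, and $n^{-1/2}(\log n)^{-C}$ is a lower rate for some $C=C(q,\kappa)$.*

*(c) If $\kappa\ge q$, then the constant sequence $1$ is a lower rate.*

At $\kappa=\kappa_c$ we obtain only the lower rate of (a) and the upper rate of (b). We do not determine the numerical value of $\kappa_c$, nor whether the logarithm in (b) can be removed.

The number $\lambda(\kappa)$ is the anomalous exponent of Barenblatt's equation; see Kamin, Peletier and Vázquez (1991) and Armstrong and Trokhimtchouk (2010). Exponents of this kind are known to govern the small-ball probabilities of controlled martingales (Gurel-Gurevich, Peres and Zeitouni, 2014; Armstrong and Zeitouni, 2016).

**Statistical consequence.** An arbitrarily narrow band destroys $n$-consistency. By the expansion $\lambda(1+\epsilon)=1+2\epsilon/\sqrt{2\pi e}+o(\epsilon)$ of Goldenfeld, Martin, Oono and Liu (1990), the rate exponent is $1-\epsilon/\sqrt{2\pi e}+o(\epsilon)$.

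Resolution below the step size nevertheless survives, for a band of any given width if the jump is large enough. The exponent in (a) does not depend on $q$, and every exponent in $(1/2,1)$ occurs for some $(q,\kappa)$. The resolution is lost abruptly at $\kappa_c$, although the ranges $[1,\kappa]$ and $[q,\kappa q]$ of the variance rate on the two sides of $\rho$ are still disjoint there. By Girsanov's theorem and the Cauchy–Schwarz inequality, Theorem 1.1 remains true if (1.1) includes an unknown adapted drift bounded by a fixed constant.

**Overview of the proof.** About $\sqrt n$ steps start within $n^{-1/2}$ of $\rho$. Under the least favorable $v$, each of them ends within $r$ of $\rho$ with probability of order $(r\sqrt n)^\lambda$. Thus $r_n(\kappa)$ is the width of the gap that $v$ can open in the sample. What has to be decided is whether the observations outside this gap reveal the threshold.

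We rescale so that the two competing thresholds are $0$ and $1$ and one sampling interval has length $T$. Let $g(x)=\min\{1,(3-|x|)^+\}$. We call $\kappa$ *separating* if there are $f\in C_c(\mathbb R)$, $\eta\in(0,1/4)$ and $T_0\ge4$ such that

$$(-1)^i\,\mathbb E f(X_T)\ge\mathbb E g(X_T)\tag{1.3}$$

whenever $i\in\{0,1\}$, $|\rho-i|\le\eta$, $T\ge T_0$, and $X$ is $(\rho,\kappa)$-admissible with $|X_0|\le\sqrt T$. The separating values form an interval, and we define $\kappa_c$ as its supremum.

Further, let $d_T(x)$ be the infimum of the total variation distance between the laws of $X^0_T$ and $X^1_T$, taken over all $(i,\kappa)$-admissible processes $X^i$ started at $x$.

**Proposition 1.2.** *Let $\bar\kappa<q$. Then $n^{-1/2}$ is an upper rate for $\bar\kappa$. If $\bar\kappa$ is also separating, one sequence of estimators attains $r_n(\kappa)$ for all $\kappa\in[1,\bar\kappa]$.*

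**Proposition 1.3.** *For $\kappa>1$ there are $c,C>0$ such that $d_T(x)\le CT^{-\lambda(\kappa)/2}e^{-cx^2/T}$ for all $T\ge1$ and $x\in\mathbb R$.*

**Proposition 1.4.** *We have $1<\kappa_c\le\sqrt q$, and $\kappa_c\to\infty$ as $q\to\infty$. For $\kappa>\kappa_c$ there is $c>0$ such that $\sup_x d_T(x)\le\exp(-T^c)$ for all large $T$.*

Proposition 1.2 turns the tests supplied by (1.3) into an estimator, in the manner of Le Cam (1973) and Birgé (1983). Proposition 1.3 runs one path on two clocks that agree at the sampling time. Proposition 1.4 is the hardest step, because it must exclude all intermediate behavior. If (1.3) fails, a blow-up argument produces a *mask*: two evolutions of infinite duration, with different thresholds, that end in the same measure. We then implant this mask into processes started from an arbitrary point.

Section 2 deduces the theorem from the three propositions. Section 3 collects estimates for admissible processes, and Sections 4 to 6 prove the propositions. Constants $c,C>0$ may change from line to line. They never depend on $n$, $T$, $\rho$, $v$ or the starting point.

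## 2. Proof of Theorem 1.1

Every $\bar\kappa\in[1,\kappa_c)$ is separating and smaller than $q$, so the upper rates follow from Proposition 1.2.

For the lower rates assume $x_0=0$. Let $r>0$ and $T=1/(nr^2)$, and let $\varepsilon$ be a Borel function with $d_T<\varepsilon$. A law on path space is admissible exactly if $X$ is a martingale, $X^2-\int\sigma_\rho(X)^2dt$ is a submartingale and $X^2-\kappa\int\sigma_\rho(X)^2dt$ is a supermartingale. These are Borel conditions. By the Jankov–von Neumann theorem, we can therefore select, universally measurably in $x$, two admissible laws whose terminal distributions are within $\varepsilon(x)$ of each other.

Rescale these laws by $X\mapsto rX_{\cdot/r^2}$ and concatenate them over the $n$ sampling intervals. This gives $\mathbb P^0\in\mathcal P_0(\kappa)$ and $\mathbb P^1\in\mathcal P_r(\kappa)$, under which the observations are Markov chains. Coupling the chains step by step shows that the total variation distance $\mathrm{TV}$ between the two laws of the sample satisfies

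$$\mathrm{TV}\le\sum_{k<n}\mathbb E^0\,\varepsilon(X_{k/n}/r).\tag{2.1}$$

Since $\langle X\rangle_1\ge1$, the local time $L^\rho_1$ stochastically dominates that of a Brownian motion. So there are $r_0,\ell>0$ with $\mathbb P(L_1^\rho<\ell)\le1/8$ whenever $|\rho|\le r_0$. Suppose that $r\le r_0$ and $\mathrm{TV}\le1/4$. Then every estimator satisfies

$$\mathbb P^0\big(|\hat\rho_n|\ge r/2,\ L_1^0\ge\ell\big)+\mathbb P^1\big(|\hat\rho_n-r|\ge r/2,\ L_1^r\ge\ell\big)\ge\tfrac12,$$

and hence $\mathcal R_\kappa(\hat\rho_n;r/2,\ell)\ge1/4$. It remains to choose $r$.

(a) By (3.2) below, for every $y$,

$$\sum_{k<n}\mathbb P^0\big(|X_{k/n}-y|\le n^{-1/2}\big)\le C\sqrt n\,\mathbb E^0L_1^y\le C\sqrt n .$$

Summing over $y\in n^{-1/2}\mathbb Z$ with Gaussian weights gives $\sum_{k<n}\mathbb E^0\exp(-cnX_{k/n}^2)\le C\sqrt n$. By (2.1) and Proposition 1.3,

$$\mathrm{TV}\le C(r\sqrt n)^\lambda\sqrt n=C\big(r/r_n(\kappa)\big)^\lambda .$$

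We may thus take $r=c\,r_n(\kappa)$. This argument is valid for every $\kappa>1$.

(b) Take $T=(2\log n)^{1/c}$ with $c$ from Proposition 1.4. Then $\mathrm{TV}\le2/n$ and $r=(nT)^{-1/2}$.

(c) The process $\sqrt q\,W$ is $(\rho,\kappa)$-admissible for every $\rho$. Take $\mathbb P^0=\mathbb P^1$ to be its law, and $r=r_0$. ∎

## 3. Admissible processes and their basic properties

Let $X$ be a continuous martingale with $1\le d\langle X\rangle_t/dt\le\bar v$. For admissible processes, $\bar v=\kappa q$. With constants depending only on $\bar v$ and $K$,

$$\mathbb P\Big(\sup_{t\le h}|X_t-X_0|\ge z\Big)\le2e^{-z^2/(2\bar vh)},\tag{3.1}$$

$$\mathbb EL_h^y=\mathbb E|X_h-y|-|X_0-y|\le C\sqrt h,\qquad \mathbb EL^y_h\ge c\sqrt h\ \text{ if }|X_0-y|\le K\sqrt h,\tag{3.2}$$

$$\mathbb P\Big(\int_0^h\mathbf 1_{[0,1]}(X_t)\,dt\ge z\sqrt h\Big)\le Ce^{-cz},\tag{3.3}$$

$$\mathbb P\Big(\sup_{t\le h}|X_t-\varphi(t)|\le\sqrt h/K\Big)\ge c\quad\text{if }\varphi(0)=X_0,\ |\varphi'|\le K/\sqrt h.\tag{3.4}$$

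These facts are standard. The first two follow from Tanaka's formula and the representation of $X$ as a time-changed Brownian motion. For (3.3), the occupation times formula and (3.2) bound the conditional mean after any stopping time by $C\sqrt h$, and one iterates Markov's inequality. For (3.4), one makes $X-\varphi$ a martingale by Girsanov's theorem and changes time. All estimates of this section also hold conditionally on the past at a stopping time.

The next lemma constructs Barenblatt's self-similar profile. Its existence is known (Kamin, Peletier and Vázquez, 1991). We include a short proof matching (1.2).

**Lemma 3.1.** *Let $\lambda=\lambda(\kappa)$ and $b=b(\lambda)$. There is an even $C^2$ function $G$ with bounded derivatives and $0<G(\xi)\le Ce^{-\xi^2/4}$ such that*

$$G''\le0,\quad \kappa G''+\xi G'+\lambda G=0\quad\text{for }|\xi|\le b,$$

$$G''\ge0,\quad G''+\xi G'+\lambda G=0\quad\text{for }|\xi|\ge b.$$

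*Proof.* Write $\mathcal L_\lambda F=F''+\xi F'+\lambda F$, so that $(\mathcal L_\lambda F)''=\mathcal L_{\lambda+2}F''$. Multiply the two Dirichlet ground states by $e^{-\xi^2/4}$. This gives positive solutions $h_1$ on $(-a,a)$ and $h_2$ on $(b,\infty)$ of $\mathcal L_{\lambda+2}h=0$, which vanish at the finite endpoints. The function $h_1$ is even, and $h_2\le Ce^{-\xi^2/4}$.

Let $G_1$ be even with $G_1''=-h_1$ and $\lambda G_1(0)=h_1(0)$, and let $G_2(\xi)=\int_\xi^\infty(z-\xi)h_2(z)\,dz$. Both $\mathcal L_\lambda G_1$ and $\mathcal L_\lambda G_2$ are affine. The first is even and vanishes at $0$, and the second tends to $0$ at infinity, so both vanish. In particular $\lambda G_1=h_1-\xi G_1'>0$ on $[-a,a]$.

At the endpoints, $aG_1'(a)/G_1(a)=bG_2'(b)/G_2(b)=-\lambda$. By (1.2), the functions $G_1(\xi/\sqrt\kappa)/G_1(a)$ and $G_2(|\xi|)/G_2(b)$ therefore agree to second order at $|\xi|=b$. Together they define $G$. ∎

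Put $\psi(x)=x/\sigma_0(x)$ and

$$V(s,x)=s^{-\lambda/2}\,G\big(\psi(x-\rho)/\sqrt s\big).$$

Since $G'(0)=0$, the derivative $V_x$ is Lipschitz in $x$ across $\rho$. An admissible $X$ spends zero time at $\rho$, so Itô's formula applies. With $s=t_0-t$ and $\xi=\psi(X_t-\rho)/\sqrt s$, the drift of $V(t_0-t,X_t)$ is

$$\tfrac12s^{-\lambda/2-1}\big(v_tG''(\xi)+\xi G'(\xi)+\lambda G(\xi)\big)\ \ge0.\tag{3.5}$$

It vanishes if $v_t=\kappa$ for $|\xi|\le b$ and $v_t=1$ otherwise. The factor $q$ has dropped out, which explains why it does not enter the exponent.

The following doubling inequality has the sharp exponent $\lambda$. The device of an extremal scale is taken from Safonov and Yuan (1999).

**Lemma 3.2.** *Let $X$ be $(\rho,\kappa)$-admissible on $[0,T]$, where $q=1$ is allowed. Put $Z=|\psi(X-\rho)|$ and $\Phi(r)=\mathbb P(Z_T\le r)$, and assume $Z_0\le K\sqrt T$. There are $c,C,A>0$, depending only on $\kappa$ and $K$, such that*

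*(i) $\Phi(R)\le C(R/r)^\lambda\,\Phi(r)$ for $0<r\le R$;*

*(ii) $\Phi(r)\ge c\,(r/\sqrt T)^\lambda$ for $0<r\le\sqrt T$;*

*(iii) $\mathbb P(Z_{T-h}\le AR)\ge\Phi(R)/2$ for $0\le h\le R^2\wedge T$.*

*Proof.* By Tanaka's formula, $Z$ is the Skorokhod reflection of a martingale with variance rate $v$. So it satisfies (3.1) with $\bar v=4\kappa$. For $h\le R^2\wedge T$ and large $j$, this gives $\mathbb P(Z_{T-h}\le jR)\le2\Phi(2jR)$. Splitting according to $Z_{T-h}\in((j-1)R,jR]$, we obtain for large integers $A$

$$\Phi(R)\le\mathbb P(Z_{T-h}\le AR)+C\sum_{j>A}e^{-cj^2}\Phi(2jR).\tag{3.6}$$

Let $r\le\sqrt T$ and $\Psi(r)=\mathbb EG(Z_T/r)$. By (3.5), for $r\le R\le\sqrt T$ and any $A$,

$$r^{-\lambda}\Psi(r)\ge\mathbb EV(r^2+R^2,X_{T-R^2})\ge c_AR^{-\lambda}\,\mathbb P(Z_{T-R^2}\le AR).\tag{3.7}$$

In particular, $\Psi(r)\ge c(r/\sqrt T)^\lambda$.

We claim that $M:=\sup_{R\ge r}R^{-\lambda}\Phi(R)\le Cr^{-\lambda}\Psi(r)$. Choose $R\ge r$ with $R^{-\lambda}\Phi(R)\ge M/2$. If $R\ge\sqrt T$, then $M\le2T^{-\lambda/2}$ and the claim follows. Otherwise, use $\Phi(2jR)\le2(2j)^\lambda\Phi(R)$ in (3.6) with $h=R^2$. For large $A$ this gives $\Phi(R)\le2\,\mathbb P(Z_{T-R^2}\le AR)$, and the claim follows from (3.7).

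The claim and the decay of $G$ yield

$$\Psi(r)\le C\Phi(Ar)+C\sum_{j>A}e^{-cj^2}j^\lambda\,\Psi(r).$$

Hence $\Psi(r)\le C\Phi(Ar)$ for large $A$. Replacing $r$ by $r/A$ proves (ii), and (i) for $r\le\sqrt T$. For larger $r$, (i) follows from $\Phi(\sqrt T)\ge c$. Finally, (iii) follows from (i) and (3.6). ∎

We record two consequences. If $|\rho|\le3/2$, $T\ge4$ and $|X_0|\le\sqrt T$, then

$$\mathbb Eg(X_T)\ge cT^{-\lambda/2},\qquad\mathbb P(|X_T|\le R)\le CR^\lambda\,\mathbb Eg(X_T)\quad(R\ge1).\tag{3.8}$$

Moreover, $X$ is $(y,\kappa q)$-admissible for the jump factor $1$ and every $y$. So with $\Lambda=\lambda(\kappa q)$,

$$\mathbb P(|X_T-y|\le R)\le CR^\Lambda\,\mathbb P(|X_T-y|\le1)\qquad\big(R\ge1,\ |X_0-y|\le2\sqrt T\big).\tag{3.9}$$

## 4. Proof of Proposition 1.2

We first count the observations near the threshold. For fixed $m\in\mathbb N$ and $\Delta=m/n$, let $N_n(I)$ be the number of $k$ with $(k+1)\Delta\le1$ and $X_{k\Delta}\in I$.

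**Lemma 4.1.** *Fix $K,\ell>0$. Uniformly over $\rho$, over $\mathbb P\in\mathcal P_\rho(\bar\kappa)$ and over intervals $I$ of length $\sqrt\Delta$ within distance $K\sqrt\Delta$ of $\rho$,*

$$\mathbb P\big(N_n(I)<\epsilon\sqrt n,\ L_1^\rho\ge\ell\big)\le C\epsilon+o(1)\qquad\text{for each }\epsilon>0.$$

*Proof.* Continue $X$ beyond time $1$ with $v=1$. Let $\tau_1$ be the first visit to $\rho$, and $\tau_{j+1}$ the first visit after $\tau_j+3\Delta$. By (3.2), $\mathbb EL^\rho_{\tau_{M+1}}\le CM\sqrt\Delta$. Hence

$$\mathbb P(\tau_{M+1}>1,\ L_1^\rho\ge\ell)\le CM\sqrt\Delta/\ell .$$

By (3.4), $X$ lies in $I$ at the grid time in $(\tau_j+\Delta,\tau_j+2\Delta]$ with conditional probability at least some $p>0$. The number of such $j\le M$ therefore stochastically dominates a binomial variable with parameters $M$ and $p$. Take $M=\lceil2\epsilon\sqrt n/p\rceil$. ∎

### 4.1. Reaching the step size

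Take $m=1$, $d=(q-\bar\kappa)/4$ and $\xi_k=n(X_{(k+1)/n}-X_{k/n})^2$. By (3.1) there is $K_1$ such that the conditional mean of $\xi_k$ given the past at time $k/n$ is

- at most $\bar\kappa+d$ if $X_{k/n}\le\rho-K_1/\sqrt n$,
- at least $\bar\kappa+3d$ if $X_{k/n}\ge\rho+K_1/\sqrt n$.

Partition $\mathbb R$ into the cells $[j,j+1)/\sqrt n$, and let $M=\lceil n^{1/4}\rceil$. Call a cell *slow* if it contains $X_{k/n}$ for at least $M$ indices $k<n$, and the average of $\xi_k$ over the first $M$ of them is below $\bar\kappa+2d$. Let $\tilde\rho_n$ be the left endpoint of the rightmost slow cell, or $x_0$ if there is none.

Along the successive visits to a fixed cell, the conditionally centered $\xi_k$ are martingale differences with bounded conditional tenth moments. By Burkholder's inequality, the sum of the first $M$ of them reaches $dM$ in modulus with probability at most $CM^{-5}\,\mathbb P(\text{the cell is visited})$. The sum of these bounds over all cells is at most $CnM^{-5}\to0$.

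Outside these events, no cell to the right of $\rho+K_1/\sqrt n$ is slow. The last cell to the left of $\rho-K_1/\sqrt n$ is slow as soon as it is visited $M$ times, and Lemma 4.1 applies to this cell. With $R_0=(K_1+2)/\sqrt n$, we conclude that

$$\sup_\rho\sup_{\mathbb P\in\mathcal P_\rho(\bar\kappa)}\mathbb P\big(|\tilde\rho_n-\rho|>R_0,\ L_1^\rho\ge\ell\big)\longrightarrow0.\tag{4.1}$$

This is the first assertion of the proposition.

### 4.2. Going below the step size

Let $f,\eta,T_0$ be as in (1.3) for $\bar\kappa$. Fix $m$ so large that $\Delta=m/n\ge100\,T_0R_0^2$. For $y<y'$ define

$$S(y,y')=\sum_{k:\,(k+1)\Delta\le1}\mathbf 1\big\{|X_{k\Delta}-y|\le\sqrt\Delta\big\}\,f\Big(\frac{X_{(k+1)\Delta}-y}{y'-y}\Big).$$

We say that $y$ *beats* $y'$ if $S(y,y')>0$, and that $y'$ beats $y$ otherwise.

Put $R_j=2^{-j}R_0$, $\Gamma_j=(\eta R_j/4)\mathbb Z$ and $\rho^{(0)}=\tilde\rho_n$. In round $j$, the candidates are the points of $\Gamma_j$ within $2R_j$ of $\rho^{(j)}$. Any two candidates at distance at least $R_j/4$ are compared. Let $\rho^{(j+1)}$ be the smallest unbeaten candidate, or $\rho^{(j)}$ if there is none. The limit $\hat\rho_n=\lim_j\rho^{(j)}$ exists, and $|\hat\rho_n-\rho^{(j)}|\le4R_j$.

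Let $y_j$ be a point of $\Gamma_j$ nearest to $\rho$. Call round $j$ *correct* if $y_j$ beats all points of $\Gamma_j$ whose distance from $y_j$ lies in $[R_j/4,4R_j]$. This involves a bounded number of deterministic pairs. Suppose that the round is correct and $|\rho^{(j)}-\rho|\le R_j$. Then $y_j$ is an unbeaten candidate, and every unbeaten candidate lies within $R_j/4$ of it. Hence $|\rho^{(j+1)}-\rho|\le R_{j+1}$.

Now let $\mathbb P\in\mathcal P_\rho(\kappa)$ with $\kappa\le\bar\kappa$, and write $\lambda=\lambda(\kappa)$ and $r_n=r_n(\kappa)$. Consider one of these pairs $y<y'$, with $R=y'-y$. Put $i=0$ if $y=y_j$, and $i=1$ if $y'=y_j$.

On the event $\{|X_{k\Delta}-y|\le\sqrt\Delta\}$, the process $(X_{k\Delta+R^2t}-y)/R$ conditionally satisfies the assumptions of (1.3) with $T=\Delta/R^2$. Let $\zeta_k$ be the $k$-th summand of $(-1)^iS(y,y')$. By (1.3) and (3.8), on this event there is an $\mathcal F_{k\Delta}$-measurable $p_k\ge c(R_j\sqrt n)^\lambda$ with

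$$\mathbb E[\zeta_k\mid\mathcal F_{k\Delta}]\ge p_k,\qquad\mathbb E[\zeta_k^2\mid\mathcal F_{k\Delta}]\le Cp_k .$$

As $f$ is bounded, $\mathbb E[e^{-\vartheta\zeta_k}\mid\mathcal F_{k\Delta}]\le e^{-\vartheta p_k/2}$ for a small constant $\vartheta>0$.

We have $|y-\rho|\le5R_0\le\sqrt\Delta/2$. So the event above occurs whenever $X_{k\Delta}$ lies in $I=[\rho-\sqrt\Delta/2,\rho+\sqrt\Delta/2]$. The resulting exponential supermartingale gives

$$\mathbb P\big(\text{round }j\text{ is not correct},\ N_n(I)\ge\epsilon\sqrt n\big)\le C\exp\big(-c\,\epsilon\,(R_j/r_n)^\lambda\big).$$

If $|\tilde\rho_n-\rho|\le R_0$ and all rounds with $R_j\ge Kr_n$ are correct, then $|\hat\rho_n-\rho|<5Kr_n$. By (4.1) and Lemma 4.1,

$$\limsup_{n\to\infty}\mathcal R_\kappa(\hat\rho_n;5Kr_n,\ell)\le C\epsilon+C\sum_{l\ge0}\exp\big(-c\,\epsilon\,(2^lK)^\lambda\big).$$

Let $K\to\infty$ and then $\epsilon\to0$. ∎

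## 5. Proof of Proposition 1.3

From now on the time interval is $[-T,0]$. The coefficients $\sigma_0$ and $\sigma_1$ differ only on the strip $[0,1)$, where a process with threshold $1$ is slower. We let it fall behind on the strip and catch up outside.

Let $X$ solve (1.1) with $\rho=0$, and let $\epsilon_t$ be progressively measurable with $0\le\epsilon_t\le\epsilon_*<1$. Define the delay and the new clock by

$$D_t=\max_{-T\le u\le t}\int_u^t\Big((q-1)\mathbf 1_{[0,1)}(X_s)-\epsilon_s\mathbf 1_{[0,1)^c}(X_s)\Big)ds,\qquad\tau(t)=t+D_t.\tag{5.1}$$

Almost everywhere, $D'$ is at least the integrand. It equals the integrand on $\{D>0\}$ and vanishes on $\{D=0\}$. So $\tau'=q$ while $X$ is on the strip, and $\tau'\in\{1,1-\epsilon_t\}$ otherwise. Therefore

$$Y_{\tau(t)}=X_t\tag{5.2}$$

defines a martingale on $[-T,0]$ in the time-changed filtration. It solves (1.1) with $\rho=1$, and its factor at time $\tau(t)$ is $v_t$ or $v_t/(1-\epsilon_t)$. Moreover, $Y_t=X_t$ whenever $D_t=0$.

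Take $\epsilon_t=(1-1/\kappa)(1+|t|)^{-1/4}$, and let $X$ start at $x$ with

$$v_t=\begin{cases}\kappa(1-\epsilon_t),&\text{if }|\psi(X_t)|\le b\sqrt{1+|t|},\\ 1,&\text{otherwise.}\end{cases}$$

A weak solution exists because the coefficient is measurable, bounded and bounded away from zero (Krylov, 1980, Section 2.6). Since $1\le v_t\le\kappa(1-\epsilon_t)$, both $X$ and $Y$ are admissible. Hence $d_T(x)\le\mathbb P(D_0>0)$.

By (3.5), the drift of $V(1+|t|,X_t)$ is at most $C\epsilon_t(1+|t|)^{-1}V(1+|t|,X_t)$. The prefactor is integrable over $(-\infty,0]$, so $\mathbb EV(1+|\varsigma|,X_\varsigma)\le CV(1+T,x)$ for every stopping time $\varsigma\le0$. Intersecting all time intervals with $[-T,0]$, we obtain for $h\ge1$

$$\mathbb P\big(X\text{ visits }[0,1]\text{ during }[-h,0]\big)\le Ch^{\lambda/2}\,V(1+T,x).\tag{5.3}$$

If $D_0>0$, there is $u<0$ such that $X$ spends more than $|u|\epsilon_u/q$ time units on the strip during $[u,0]$. So either $X$ visits the strip during $[-1,0]$, or for some $j\ge1$ it spends at least $c2^{3j/4}$ time units there during $[-2^j,0]$. Combining (5.3) with (3.3), applied at the first visit after time $-2^j$, gives

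$$\mathbb P(D_0>0)\le CV(1+T,x)\sum_{j\ge0}2^{j\lambda/2}\exp(-c2^{j/4})\le CT^{-\lambda/2}e^{-cx^2/T}.\qquad∎$$

## 6. Proof of Proposition 1.4

### 6.1. Blow-up limits and masks

We describe the marginal laws of a martingale by its potential $u(t,y)=\mathbb E|X_t-y|$, as in Dupire (1994). The law of $X_t$ is $\frac12u_{yy}(t,\cdot)$, and the increments of $u$ in time are expected local times. By the occupation times formula, the potential of a $(\rho,\kappa)$-admissible process satisfies

$$\tfrac12\sigma_\rho^2\,u_{yy}\le u_t\le\tfrac\kappa2\sigma_\rho^2\,u_{yy}\tag{6.1}$$

in the sense of Radon measures in $(t,y)$. We call any continuous function that is convex in $y$ and satisfies (6.1) a *$(\rho,\kappa)$-potential*.

These functions form a convex cone. The property also passes to locally uniform limits, even with varying $(\rho_j,\kappa_j)\to(\rho,\kappa)$. Off the line $y=\rho$ this follows from vague convergence. On that line, $u_t$ has no mass because $u$ is continuous, and $u_{yy}\le2u_t$ has none either.

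A *mask for $\kappa$* is a pair $(u^0,u^1)$, where $u^i$ is an $(i,\kappa)$-potential on $(-\infty,0]\times\mathbb R$ and $u^0(0,\cdot)=u^1(0,\cdot)$. We require both functions to satisfy, for some constants $C,\Lambda,c_h>0$,

$$|u(t,y)|\le C\big(1+|y|+\sqrt{|t|}\big)^{\lambda(\kappa)+1},\tag{6.2}$$

$$u(t,y)-u(t-h,y)\ge c_h(1+|y|)^{-\Lambda}\qquad(0<h\le1,\ -1\le t\le0).\tag{6.3}$$

A *blow-up sequence* for $i\in\{0,1\}$ consists of $(\rho_j,\kappa)$-admissible processes $X^j$ on $[-T_j,0]$ with $\rho_j\to i$, $T_j\to\infty$ and $|X^j_{-T_j}|\le\sqrt{T_j}$. Let $l_j$ be a supporting line of $y\mapsto\mathbb E|X_0^j-y|$ at $y=0$, and put

$$m_j=\mathbb Eg(X^j_0),\qquad u_j(t,y)=\big(\mathbb E|X_t^j-y|-l_j(y)\big)/m_j .$$

**Lemma 6.1.** *A subsequence of $(u_j)$ converges locally uniformly on $(-\infty,0]\times\mathbb R$. The closed convex hull $\mathcal K_i$ of all such limits is compact. Each $u\in\mathcal K_i$ is an $(i,\kappa)$-potential satisfying (6.2) and (6.3), and its terminal measure $\mu=\frac12u_{yy}(0,\cdot)$ satisfies $\int g\,d\mu=1$.*

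*Proof.* Let $R\ge1$ and let $j$ be large. By (3.8), $0\le u_j(0,y)\le CR^{\lambda+1}$ for $|y|\le R$. If $X^j$ visits $[-R,R]$ during $[-R^2,0]$, then $|X_0^j|\le CR$ with conditional probability at least $1/2$. So such a visit has probability at most $CR^\lambda m_j$. By (3.2),

$$0\le u_j(t,y)-u_j(t-h,y)\le CR^\lambda\sqrt h\qquad\big(|y|\le R,\ -R^2\le t-h\le t\le0\big).$$

This proves (6.2). Together with convexity in $y$, it gives a common local modulus of continuity, and hence both compactness assertions.

For $t$ and $h$ as in (6.3), Lemma 3.2(iii) provides a constant $A'$ with $\mathbb P(|X^j_{t-h}|\le A')\ge m_j/2$. By (3.9), $\mathbb P(|X^j_{t-h}-y|\le1)\ge c(1+|y|)^{-\Lambda}m_j$ for large $j$. Now (6.3) follows from (3.2). All listed properties are preserved under convex combinations and limits. ∎

Let $\mathcal M_i$ be the set of terminal measures of the elements of $\mathcal K_i$.

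**Lemma 6.2.** *If $\mathcal M_0\cap\mathcal M_1=\emptyset$, then $\kappa$ is separating. Otherwise there is a mask for $\kappa$.*

*Proof.* Both sets are convex and vaguely compact. If they are disjoint, the Hahn–Banach theorem gives a function in $C_c(\mathbb R)$ that separates them strictly. After adding a multiple of $g$ and rescaling, we obtain $f$ with $(-1)^i\int f\,d\mu\ge2$ on $\mathcal M_i$. Suppose that (1.3) failed with $\eta=1/j$ and $T_0=j$ for every large $j$. The counterexamples would contain a blow-up sequence whose limit satisfies $(-1)^i\int f\,d\mu\le1$, a contradiction.

If the sets intersect, there are $u^i\in\mathcal K_i$ whose terminal values differ by an affine function. Adding this function to one of them gives a mask. ∎

### 6.2. Narrow bands and large jumps are separating

**Lemma 6.3.** *We have $\kappa_c>1$.*

*Proof.* The functions $\sigma_0^{-2}$ and $\sigma_1^{-2}$ are linearly independent. So there is $f\in C_c(\mathbb R)$ with

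$$(-1)^i\int f\sigma_i^{-2}\,dy\ge2\int g\sigma_i^{-2}\,dy,\qquad i=0,1.\tag{6.4}$$

Suppose that (1.3) fails with $\kappa=1+1/j$, $\eta=1/j$ and $T_0=j$ for every large $j$. Apply Lemma 6.1 with a fixed $\kappa>1$ such that $\lambda=\lambda(\kappa)<3/2$. For some $i$, we obtain a limit $u$ with $\sigma_i^{-2}u_t=\frac12u_{yy}$, with the growth (6.2), and with

$$(-1)^i\int f\,d\mu\le1=\int g\,d\mu .$$

We use the energy argument for ancient caloric functions, as in Colding and Minicozzi (2021). Let $Q_R=[-R^2,0]\times[-R,R]$, and mollify $u$ in time. Testing the equation with $u\zeta^2$ and with $u_t\zeta^2$ for cutoff functions $\zeta$ gives

$$\iint_{Q_R}u_t^2\le CR^{-4}\iint_{Q_{2R}}u^2 .$$

The same bound applies to $u_t$, so $\iint_{Q_R}u_{tt}^2\le CR^{2\lambda-3}\to0$ as $R\to\infty$. Hence $u(t,y)=u(0,y)+tw(y)$. The equation forces $w''=0$, and since $w\ge0$, the function $w$ is constant. Thus $\mu=w\sigma_i^{-2}dy$, which contradicts (6.4). ∎

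In particular, for narrow bands the estimator of Section 4 can use any $f$ satisfying (6.4).

**Lemma 6.4.** *Every fixed $\kappa$ is separating for all sufficiently large $q$.*

*Proof.* In this proof, constants depend on $\kappa$ only. In the setting of Lemma 3.2 with $K=2$, we claim that

$$\mathbb P\big(\rho-X_T\in[R/2,R]\big)\ge c\,\Phi(R)\qquad(R\le\sqrt T).\tag{6.5}$$

By scaling let $R=1$. By Lemma 3.2(iii), it suffices to start at time $T-1$ from a point with $Z\le A$. Then three events occur in succession, each with conditional probability at least $c$.

1. The process $Z$ hits $0$ within time $1/4$. Indeed, until then it is a martingale with variance rate at least $1$.
2. From $\rho$, the process $X$ leaves $\{Z<1/8\}$ within time $1/4$ and at the point $\rho-1/8$. The exit time has mean at most $1/64$, because $Z^2-\int v\,dt$ is a martingale. The left endpoint is the nearer one, so it has probability at least $1/2$.
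3. The process then stays below $\rho$ and ends with $\rho-X_T\in[1/2,1]$. This follows from (3.4), since the variance rate below $\rho$ lies in $[1,\kappa]$.

This proves (6.5). It follows that $\Phi(R/3)\le(1-c)\Phi(R)$, and hence $\Phi(2/\sqrt q)\le Cq^{-c}\,\Phi(1/2)$ for large $q$. Now use (6.5) with $R=1/2$, together with $\Phi(5)\le C\Phi(1/2)$, along blow-up sequences. We obtain

$$\mu\big((0,1)\big)\le Cq^{-c}\mu\big([-1,0]\big)\ \text{ on }\mathcal M_0,\qquad\mu\big((-3,3)\big)\le C\mu\big([\tfrac14,\tfrac78]\big)\ \text{ on }\mathcal M_1 .$$

Here we used that inequalities with an open set on the left and a compact set on the right survive vague limits. Since $1\le\mu((-3,3))<\infty$, no measure satisfies both inequalities when $q$ is large. Lemma 6.2 completes the proof. ∎

### 6.3. A mask hides the threshold

**Lemma 6.5.** *Suppose that there is a mask $(u^0,u^1)$ for some $\kappa_0<\kappa$. Then there is $c>0$ such that $\sup_xd_T(x)\le\exp(-T^c)$ for all large $T$.*

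The proof has three ingredients. First, we build two background processes that empty the neighborhood of the strip faster than the mask does. Second, we sweep their remaining mass out of this neighborhood instantaneously, which makes their terminal laws almost equal but violates the band. Third, we add a small multiple of the mask, which dominates near the strip and absorbs the violation.

This works because only the marginal laws matter, an idea that goes back to Gyöngy (1986). We use it in the following form (Figalli, 2008, Theorem 2.6; Trevisan, 2016, Theorem 2.5).

*Superposition principle. Let $\mathsf a(t,y)\ge0$ be bounded and Borel, and let $(\mu_t)$ be a weakly continuous family of probability measures with $\partial_t\mu=\frac12\partial_y^2(\mathsf a\mu)$ in distributions. Then there is a continuous martingale with marginals $\mu_t$ and $d\langle X\rangle_t=\mathsf a(t,X_t)\,dt$.*

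*Proof of Lemma 6.5.* Fix $\kappa_1\in(\kappa_0,\kappa)$ and $\delta\in(0,1/10)$ such that

$$v_-=\frac{(1-\delta)^2}{1+\delta}\qquad\text{and}\qquad v_+=\kappa_1\frac{(1+\delta)^2}{(1-\delta)^2}$$

satisfy $v_+\le\kappa v_-$. By a linear change of time, it suffices to construct processes with $v\in[v_-,v_+]$. Let $\lambda_0=\lambda(\kappa_0)$ and $\lambda_1=\lambda(\kappa_1)$, so that $\lambda_0<\lambda_1$. Let $b$ and $V$ refer to $\kappa_1$. With $\Lambda$ from (6.3), put

$$T=\theta^4,\qquad H=\theta^\nu,\qquad\nu=\frac{\lambda_1-\lambda_0}{2(1+\lambda_1+\Lambda)}<\frac12,\qquad e_\theta=\exp(-H^{1/4}).$$

We show that for large $\theta$, uniformly in $x$, the terminal laws can be brought within $Ce_\theta$ of each other.

If $|x|>\theta^3$, take $v=1$ for both thresholds. The two processes agree until they reach $[0,1]$, which has probability at most $2e^{-c\theta^2}$. So assume $|x|\le\theta^3$.

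**Step 1: the background.** Let $X^0$ have threshold $0$ and start from $x$ at time $-T$. Let $v_t=\kappa_1$ if $t\ge-\theta^2$ and $|\psi(X^0_t)|\le b\sqrt{H^2+|t|}$, and let $v_t=1$ otherwise. Put

$$m=\mathbb P\big(|X^0_{-4\theta^2}|\le\theta\big).$$

Up to time $-\theta^2$, $X^0$ is an oscillating Brownian motion. By the explicit formula for its transition density (Keilson and Wellner, 1978; Brutsche and Rohde, 2025, Section 3), $p_s(x,y)$ lies between two constant multiples of $s^{-1/2}\exp\{-(\psi(y)-\psi(x))^2/(2s)\}$. For $s\in[T-4\theta^2,T]$ and $|x|\le\theta^3$, this yields

$$p_s(x,y)\le Cp_T(x,0)\,e^{2|y|/\theta}\ \text{ for all }y,\qquad p_s(x,y)\ge c\,p_T(x,0)\ \text{ for }|y|\le\theta .$$

Therefore $\mathbb EV(H^2+\theta^2,X^0_{-\theta^2})\le Cm\theta^{-\lambda_1}$. By (3.5), $V(H^2+|t|,X_t^0)$ is a martingale on $[-\theta^2,0]$. Hence

$$\mathbb P(|X^0_t|<H)\le Cm(H/\theta)^{\lambda_1},\qquad-1\le t\le0.\tag{6.6}$$

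Let $X^1$ be the process (5.2) built from $X^0$ with $\epsilon_t=\delta\mathbf 1\{|X^0_t|<H\}$. It has threshold $1$, and its factor lies in $[1,\kappa_1/(1-\delta)]$. With $K=3b\sqrt q$, both processes have $v=1$ whenever they are outside $[-K\theta/2,K\theta/2]$.

Let $\Omega_\theta$ be the event that, on every time interval of length at most $H$, $X^0$ oscillates by less than $H-1$ and spends less than $\delta H/q$ time units in $[0,1]$. By (3.1) and (3.3),

$$\mathbb P(\Omega_\theta^c)\le CTe^{-c\sqrt H}.$$

Each excursion of the delay $D$ starts at a time $t_*$ with $X^0_{t_*}\in[0,1]$. On $\Omega_\theta$, the path then stays in $(-H,H)$ for the next $H$ time units. The excursion cannot last longer than that, since (5.1) would give $D_{t_*+H}<0$. For $t$ in the excursion, $\tau^{-1}(t)\in[t_*,t]$. Consequently, on $\Omega_\theta$ and for all $t$,

$$X^0_t=X_t^1\qquad\text{or}\qquad\max\{|X_t^0|,|X_t^1|\}<H.\tag{6.7}$$

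If $m\le e_\theta$, then (6.6) and (6.7) give $\mathbb P(X_0^0\ne X_0^1)\le Ce_\theta$, and we are done. Otherwise $\mathbb P(\Omega_\theta^c)\le m\theta^{-\lambda_1}$ for large $\theta$. Then, for $i=0,1$,

$$\mathbb P\big(|X^i_{-4\theta^2}|\le\theta\big)\ge m/2,\qquad\mathbb P\big(|X^i_{-1}|<H\big)\le Cm(H/\theta)^{\lambda_1}.\tag{6.8}$$

**Step 2: the sweep.** Modify $X^i$ as follows. At time $-1$, if $|X^i_{-1}|<H$, let it jump to $\pm H$ with probabilities $(H\pm X^i_{-1})/(2H)$. On $[-1,0]$, continue with $v=1$ and threshold $i$. Call the resulting martingale $\tilde X^i$.

We compare the two laws just after the jump. For measurable $\varphi$ with $|\varphi|\le1$, let $l$ be the affine function that agrees with $\varphi$ at $\pm H$. Then

$$\mathbb E\varphi(\tilde X^i_{-1})=l(x)+\mathbb E\big[(\varphi-l)(X^i_{-1})\,\mathbf 1\{|X^i_{-1}|\ge H\}\big].$$

By (6.7), the last random variable does not depend on $i$ on $\Omega_\theta$. By the Cauchy–Schwarz inequality, the two laws are within $C\theta^3\,\mathbb P(\Omega_\theta^c)^{1/2}$ of each other. From outside $(-H,H)$, the strip is reached within time $1$ with probability at most $2e^{-cH^2}$. So for large $\theta$,

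$$\text{the laws of }\tilde X^0_0\text{ and }\tilde X^1_0\text{ are within }e_\theta\text{ in total variation.}\tag{6.9}$$

Let $B^i(t,y)=\mathbb E|\tilde X^i_t-y|$. Away from $t=-1$, this is an $(i,\kappa_1/(1-\delta))$-potential. At $t=-1$ it jumps by a function $w^i(y)$ supported in $[-H,H]$. By (6.8),

$$0\le w^i\le CmH(H/\theta)^{\lambda_1}.$$

**Step 3: adding the mask.** Let $\chi(t,y)=\chi_1(t/\theta^2)\,\chi_2(y/(K\theta))$ with fixed smooth functions $\chi_1,\chi_2$ taking values in $[0,1]$. We take $\chi_1=0$ on $(-\infty,-3]$ and $\chi_1=1$ on $[-2,0]$, as well as $\chi_2=1$ on $[-1,1]$ and $\chi_2=0$ outside $[-2,2]$. For a small constant $\epsilon>0$, set

$$\gamma=\epsilon\,m\,\theta^{-\lambda_0},\qquad U^i=B^i+\gamma\chi u^i .$$

Since $u^0(0,\cdot)=u^1(0,\cdot)$, we have $U^0-U^1=B^0-B^1$ at $t=0$.

Drop the index $i$, and write $U_t=J+e_1$ and $\frac12U_{yy}=P+e_2$, where

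$$J=B_t\mathbf 1_{\{t\ne-1\}}+\gamma\chi u_t,\qquad P=\tfrac12B_{yy}+\tfrac12\gamma\chi u_{yy},$$

$$e_1=\gamma\chi_tu+w(y)\,\partial_t\mathbf 1_{\{t\ge-1\}},\qquad e_2=\gamma\big(\chi_yu_y+\tfrac12\chi_{yy}u\big).$$

The measures $J$ and $P$ are nonnegative, and $\sigma_i^2P\le J\le\kappa_1(1-\delta)^{-1}\sigma_i^2P$. On the support of $\chi$, (6.2) and convexity give $|u|\le C\theta^{\lambda_0+1}$ and $|u_y|\le C\theta^{\lambda_0}$. So $|\gamma\chi_tu|+|e_2|\le C\epsilon m/\theta$.

**Step 4: averaging in time.** For $\vartheta\in[1,1+\delta]$, let $\phi_\vartheta(t)=\vartheta t$ on $[-T/2,0]$, continued affinely so that $\phi_\vartheta(-T)=-T$. Its slopes lie in $[1-\delta,1+\delta]$. Define

$$\bar U(t,y)=\frac1\delta\int_1^{1+\delta}U(\phi_\vartheta(t),y)\,d\vartheta .$$

This function is continuous, and it has the same initial and terminal values as $U$. Averaging the decomposition of Step 3 term by term gives $\bar U_t=\bar J+\bar e_1$ and $\frac12\bar U_{yy}=\bar P+\bar e_2$, with

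$$(1-\delta)\,\sigma_i^2\bar P\le\bar J\le\kappa_1\frac{1+\delta}{1-\delta}\,\sigma_i^2\bar P .\tag{6.10}$$

The errors $\bar e_1$ and $\bar e_2$ are now functions. They are supported in the union of

$$E_1=[-3\theta^2,-\theta^2]\times\{|y|\le2K\theta\},\qquad E_2=[-3\theta^2,0]\times\{K\theta\le|y|\le2K\theta\},$$

$$E_3=[-1,-\tfrac12]\times[-H,H].$$

They are bounded by $C\epsilon m/\theta$ on $E_1\cup E_2$, and by $CmH(H/\theta)^{\lambda_1}$ on $E_3$.

We next bound $\bar J$ from below on these three sets. If $F$ is continuous and nondecreasing in time, then its average satisfies, for $-T/2<t<0$,

$$\bar F_t(t,y)\ge\frac{F(t,y)-F((1+\delta)t,y)}{\delta|t|}.\tag{6.11}$$

- *On $E_1$.* By (6.8) and (3.1), $|X^i_{(1+\delta)t}|\le C\theta$ with probability at least $m/4$. By (3.2), $B(t,y)-B((1+\delta)t,y)\ge cm\theta$. So (6.11) gives $\bar J\ge cm/\theta$.

- *On $E_2$.* By (6.8) and (3.4), $X^i$ lies in $[K\theta,2K\theta]$ at time $-3.5\,\theta^2$ with probability at least $cm$. Until it leaves $(K\theta/2,3K\theta)$, $\tilde X^i$ is then a Brownian motion with constant variance rate. The killed heat kernel shows that the law of $\tilde X^i_t$ dominates $(cm/\theta)\,dy$ on $[K\theta,2K\theta]$ for $t\in[-3.3\,\theta^2,0]$. The same holds on the negative side. Hence $\bar P\ge cm/\theta$, and so $\bar J\ge cm/\theta$.

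- *On $E_3$.* Here $\chi=1$. Applying (6.11) to $u$, and (6.3) with $h=\delta/2$, gives $\bar J\ge c\,\epsilon\,m\,\theta^{-\lambda_0}H^{-\Lambda}$.

On $E_1\cup E_2$, the errors are thus at most $C\epsilon\bar J$. On $E_3$, they are at most

$$C\epsilon^{-1}H^{1+\lambda_1+\Lambda}\,\theta^{\lambda_0-\lambda_1}\bar J=C\epsilon^{-1}\theta^{-(\lambda_1-\lambda_0)/2}\bar J .$$

Choose first $\epsilon$ small and then $\theta$ large. Then $|\bar e_1|\le\delta\bar J$ and $|\bar e_2|\le\delta\bar P$ everywhere. With (6.10), we conclude that $\bar U$ is convex in $y$ and

$$\tfrac12v_-\sigma_i^2\,\bar U_{yy}\le\bar U_t\le\tfrac12v_+\sigma_i^2\,\bar U_{yy}.$$

**Step 5: back to processes.** Outside a compact set, $\bar U(t,\cdot)$ agrees with the potential of a probability measure. So $\mu_t=\frac12\bar U_{yy}(t,\cdot)$ is a weakly continuous family of probability measures, and $\mu_{-T}$ is the point mass at $x$.

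By the Radon–Nikodym theorem, $\bar U_t=v\sigma_i^2\,\mu_t(dy)\,dt$ for a Borel function $v$ with values in $[v_-,v_+]$. Differentiating twice in $y$ gives $\partial_t\mu=\frac12\partial_y^2(v\sigma_i^2\mu)$. For $i=0,1$, the superposition principle now yields a solution of (1.1) with threshold $i$ and these marginals. The difference of the two terminal laws is the same as for $\tilde X^0$ and $\tilde X^1$. By (6.9), it is at most $e_\theta$ in total variation. ∎

### 6.4. Completing the proof

There is an explicit mask for $\kappa_0=\sqrt q$. Let $F\in C^1(\mathbb R)$ be such that $\frac12F''$ equals $1$, $q^{-1/2}$ and $q^{-1}$ on $(-\infty,0)$, $(0,1)$ and $(1,\infty)$, respectively. Put

$$u^0(t,y)=F(y)+\sqrt q\,t,\qquad u^1(t,y)=F(y)+t .$$

On the three intervals, the ratio $2u^i_t/(\sigma_i^2u^i_{yy})$ equals $\sqrt q,1,\sqrt q$ for $i=0$, and $1,\sqrt q,1$ for $i=1$. Conditions (6.2) and (6.3) clearly hold. So Lemma 6.5 applies to every $\kappa>\sqrt q$.

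On the other hand, if $\kappa$ is separating, then (1.3) and (3.8) give $d_T(0)\ge cT^{-\lambda(\kappa)/2}$ for large $T$. Hence no $\kappa>\sqrt q$ is separating, and $\kappa_c\le\sqrt q$. Lemmas 6.3 and 6.4 show that $\kappa_c>1$ and that $\kappa_c\to\infty$ as $q\to\infty$.

Finally, let $\kappa>\kappa_c$ and choose $\kappa_0\in(\kappa_c,\kappa)$. This value is not separating, so by Lemma 6.2 it has a mask. Lemma 6.5 then gives the asserted bound on $d_T$. ∎
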